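# An Exact Codimension Criterion for the Convergence of Hybrid Algorithms of Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Yang, Yao, Liou, and Chen solves a Lipschitzian, strongly monotone variational inequality over the fixed point set $K$ of a nonexpansive semigroup on a Hilbert space. Their conditions on the parameters allow step sizes that do not tend to zero. Under these conditions, we determine when the two generated sequences converge strongly for every semigroup with fixed point set $K$. Outside the case covered by their theorem, this happens if and only if the step sizes and relaxation parameters converge and the algebraic affine hull of $K$ has finite codimension. If $K$ is not affine, the same criterion governs weak convergence. Finite codimension is also the exact condition on a fixed point set that forces strong convergence in the nonlinear ergodic theorem.

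## 1. Introduction

Let $H$ be a real Hilbert space. By a *nonexpansive semigroup* we mean a family $S=\{T(s):s\ge0\}$ of self-mappings of $H$ such that, for all $x,y\in H$ and $s,t\ge0$,

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$,

(ii) $\|T(s)x-T(s)y\|\le\|x-y\|$,

(iii) $s\mapsto T(s)x$ is continuous.

Its set of common fixed points is written $\operatorname{Fix}(S)$, and its means are
$$A_ty=\frac1t\int_0^tT(s)y\,ds,\qquad t>0. \tag{1.1}$$

Throughout, $K\subset H$ is nonempty, closed and convex, and $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $0<\eta\le\kappa$. We write $x^*$ for the unique point of $K$ satisfying
$$\langle Fx^*,p-x^*\rangle\ge0,\qquad\forall p\in K. \tag{1.2}$$
The class of nonexpansive semigroups with $\operatorname{Fix}(S)=K$ is denoted by $\mathcal S(K)$.

Yamada's hybrid steepest descent method [1] solves (1.2) when $K$ is given as a fixed point set. Wang [2] weakened the control conditions of a related method for countably many mappings. For $S\in\mathcal S(K)$, Yang, Yao, Liou, and Chen [3] introduced the algorithm
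$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nA_{t_n}y_n,\qquad n\ge0, \tag{1.3}$$
where $\lambda_n,t_n>0$ and $\alpha_n\in[0,1]$ satisfy

(C1) $\limsup\lambda_n<\eta/\kappa^2$ and $\sum\lambda_n=\infty$,

(C2) $t_n\to\infty$ and $t_{n+1}/t_n\to1$,

(C3) $0<\liminf\alpha_n\le\limsup\alpha_n<1$.

They proved that $\{x_n\}$ and $\{y_n\}$ both converge strongly to $x^*$ exactly when $\lambda_nFx_n\to0$. This leaves open whether, in the remaining cases, the sequences converge to other limits, at least weakly.

The question is tied to the nonlinear ergodic theorem, by which $A_ty$ converges weakly [4, 5]. Strong convergence holds if the fixed point set has an interior point, by results of Brézis [6] for semigroups and Moreau [7] for iterates. It fails in the examples of Genel and Lindenstrauss [8] for averaged iterates, Baillon [9] for subgradient flows, and Hundal [10] for alternating projections. Recently, Bauschke and Tung showed that it can fail for Cesàro means of firmly nonexpansive mappings [11] and of alternating projections [12]. These examples have particular fixed point sets, and we know of no earlier description of all the sets for which failure is possible.

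In this paper we show that both matters are decided by
$$\operatorname{codim}K=\dim\big(H/\operatorname{span}(K-K)\big), \tag{1.4}$$
where the span is algebraic, with **no closure taken**. Under (C1)–(C3), both sequences in (1.3) converge strongly for every $S\in\mathcal S(K)$ if and only if one of the following holds:

(A) $\lambda_n\to0$ or $Fx^*=0$;

(B) $\operatorname{codim}K<\infty$, and $\{\lambda_n\}$ and $\{\alpha_n\}$ converge.

Case (A) is the case treated in [3]. If $K$ is not affine, the criterion is the same for weak convergence. Thus, for every nonaffine $K$ of infinite codimension and every $F$ as above, the theorem of [3] cannot be extended at all: outside (A), some gradient flow in $\mathcal S(K)$ makes at least one of the two sequences diverge weakly. We also prove that the means of every $S\in\mathcal S(K)$ converge strongly if and only if $\operatorname{codim}K<\infty$.

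## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B$ for the closed unit ball, $P_C$ for the metric projection onto $C$, and $d(x,C)$ for the distance. A *smooth gradient semigroup* is the flow of $x'=-\nabla\varphi(x)$, where $\varphi:H\to\mathbb R$ is convex and $\nabla\varphi$ is $1$-Lipschitzian. It is nonexpansive, and its fixed points are the minimizers of $\varphi$.

For $0<\lambda<\eta/\kappa^2$, expanding the square gives
$$\|(I-\lambda F)x-(I-\lambda F)y\|^2\le(1-\eta\lambda)\|x-y\|^2. \tag{2.1}$$
If $\Phi$ is a contraction with constant $\tau<1$ and fixed point $a$, then
$$\|a-z\|\le\frac{\|\Phi z-z\|}{1-\tau},\qquad\forall z\in H. \tag{2.2}$$

The first three lemmas are known.

**Lemma 2.1** (see [5, 13, 14]). *Let $S\in\mathcal S(K)$.*

(i) *There is a nonexpansive $R:H\to K$ such that $A_ty\rightharpoonup Ry$ as $t\to\infty$, for all $y\in H$.*

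(ii) *If $S$ is a smooth gradient semigroup, then $T(t)y\rightharpoonup Ry$.*

(iii) *If $\{u_k\}$ is bounded and $s_k\to\infty$, all weak cluster points of $\{A_{s_k}u_k\}$ lie in $K$.*

Part (iii) combines the uniform estimate of [14] with the demiclosedness principle; see [3, Lemmas 2.1 and 2.2].

**Lemma 2.2** (see [3, Theorem 3.3]). *Let $S\in\mathcal S(K)$ and assume* (C1)–(C3). *Both sequences in* (1.3) *converge strongly to $x^*$ if and only if $\lambda_nFx_n\to0$.*

**Lemma 2.3** (see [3, Lemma 2.5]). *If $a_n\ge0$ and $a_{n+1}\le(1-c_n)a_n+c_n\delta_n$, where $c_n\in[0,1]$, $\sum c_n=\infty$ and $\limsup\delta_n\le0$, then $a_n\to0$.*

The next lemma expresses (1.4) in dual terms. A similar duality appears in the theory of compactly epi-Lipschitzian convex sets [15].

**Lemma 2.4.** *Let $0\in K$, and put $|x|_K=\sup_{p\in K\cap B}|\langle x,p\rangle|$.*

(i) *If $\operatorname{codim}K<\infty$, every weakly null net that tends to zero in $|\cdot|_K$ tends to zero in norm.*

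(ii) *If $\operatorname{codim}K=\infty$, there is an orthonormal sequence $\{e_n\}$ with $|e_n|_K\to0$.*

*Proof.* The set $Z=(K\cap B)-(K\cap B)$ is weakly compact, convex and symmetric, and $\bigcup_m mZ=\operatorname{span}(K-K)$. Its support function lies between $|\cdot|_K$ and $2|\cdot|_K$.

(i) Let $L$ be a finite-dimensional algebraic complement of $\operatorname{span}(K-K)$. The set $Z+(L\cap B)$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains $rB$ for some $r>0$. Hence $r\|x\|\le2|x|_K+\|P_Lx\|$, which proves (i).

(ii) Let $L$ be any finite-dimensional subspace. Suppose that $|x|_K\ge r\|x\|$ on $L^\perp$ for some $r>0$. By separation, the closed convex set $P_{L^\perp}Z$ contains $L^\perp\cap rB$. Then $\operatorname{span}(K-K)+L=H$, a contradiction. So $L^\perp$ contains unit vectors with arbitrarily small $|\cdot|_K$, and the $e_n$ can be chosen inductively. ∎

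We now imitate products of nested projections by a gradient flow. Building a convex function from nested convex sets is a familiar device; compare [16].

**Lemma 2.5.** *Let $H=C_0\supset C_1\supset\cdots$ be closed convex sets with intersection $K$, put $P_j=P_{C_j}$, and let $\delta>0$. There are a smooth gradient semigroup in $\mathcal S(K)$, with potential $\varphi$, and integers $b_j\to\infty$ such that*
$$\|A_{b_j}x-P_j\cdots P_1x\|\le\delta\,d(x,K),\qquad\forall x\in H,\ j\ge1. \tag{2.3}$$
*The same estimate holds for the Cesàro means $b_j^{-1}\sum_{i=0}^{b_j-1}U^i$ of the firmly nonexpansive mapping $U=I-\nabla\varphi$.*

*Proof.* Fix an integer $m\ge5/\delta$, and put
$$m_j=2^jm,\quad \varepsilon_1=\tfrac12,\quad \varepsilon_{j+1}=\varepsilon_j/m_j^3,\quad a_j=m_j/\varepsilon_j,\quad b_j=m_ja_j .$$
The convex function $\varphi=\frac12\sum_j\varepsilon_jd(\cdot,C_j)^2$ has $K$ as its set of minimizers. Its gradient $\sum_j\varepsilon_j(I-P_j)$ is $1$-Lipschitzian. Neither the flow nor any $P_j$ increases the distance to a point of $K$.

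Let $x\in C_{j-1}$. The curve $\xi(t)=P_jx+e^{-\varepsilon_jt}(x-P_jx)$ stays in $C_{j-1}$, and $P_j\xi(t)=P_jx$. Therefore
$$\|\xi'+\nabla\varphi(\xi)\|=\Big\|\sum_{i>j}\varepsilon_i(\xi-P_i\xi)\Big\|\le2\varepsilon_{j+1}d(x,K).$$
Since $\nabla\varphi$ is monotone, $\|T(t)x-\xi(t)\|\le2\varepsilon_{j+1}t\,d(x,K)$. It follows that
$$\|T(t)x-P_jx\|\le\frac3{m_j}d(x,K),\qquad x\in C_{j-1},\ t\in[a_j,b_j]. \tag{2.4}$$

Now let $x\in H$. As $a_1+\dots+a_{j-1}\le a_j$, each $t\in[2a_j,b_j]$ equals $a_1+\dots+a_{j-1}+t'$ for some $t'\in[a_j,b_j]$. Applying (2.4) successively gives
$$\|T(t)x-P_j\cdots P_1x\|\le(3/m)\,d(x,K).$$
For $t<2a_j$, the left side is at most $2d(x,K)$. Averaging over $[0,b_j]$ gives (2.3), because $3/m+4/m_j\le\delta$.

The mapping $U$ is a convex combination of $I$ and the $P_j$, so it is firmly nonexpansive. For integer $t$, replace $e^{-\varepsilon_jt}$ by $(1-\varepsilon_j)^t$ in the definition of $\xi$. Then $\|U\xi(t)-\xi(t+1)\|\le2\varepsilon_{j+1}d(x,K)$, so (2.4) holds for $U^t$. The rest is unchanged, since all $a_j$ and $b_j$ are integers. ∎

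The last lemma contains the main construction. A component of length $\rho$ is carried from $e_1$ to $e_2$, then to $e_3$, and so on. Each quarter turn uses many small projections, as in Hundal's example [10]. If the initial point already has a component along $e_k$, an excess over $\rho$ appears on arrival there. This excess is spent on a displacement along $K$.

**Lemma 2.6.** *Let $0\in K$, let $\{e_n\}$ be orthonormal with $|e_n|_K\to0$, and let $\rho,\gamma>0$. Let $\{u_n\}\subset H$ be bounded and $\{w_n\}\subset K$. Put $v_n=P_Ku_n$ and $\theta_n=\langle u_n,e_n\rangle$, and assume that*
$$\begin{gathered}0\le\theta_n\le d(u_n,K)-3\rho,\qquad \sqrt{\rho^2+\theta_n^2}\ge\rho+2\gamma,\\ \langle w_n-v_n,w_n-p\rangle\le\gamma^2,\qquad\forall p\in K.\end{gathered} \tag{2.5}$$
*For every $\varepsilon>0$ there are a smooth gradient semigroup in $\mathcal S(K)$, indices $n_1<n_2<\cdots$ with $n_k\equiv k\pmod 2$, and times $s_k\to\infty$ such that*
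$$\|A_{s_k}u_{n_k}-w_{n_k}-\rho e_{n_k}\|\le\varepsilon,\qquad k\ge2. \tag{2.6}$$

*Proof.* Put $M=\sup\|u_n\|$. Then $\|v_n\|\le M$, and $\|w_n-v_n\|\le\gamma$ by (2.5). Constants in $O(\cdot)$ depend only on $M,\rho,\gamma$. Fix a large integer $N$, and put $N_k=2^kN$ and $\delta_k=N_k^{-4}$.

*Step 1: the indices.* Thinning the odd and the even terms separately, we may assume that they converge weakly, $u_{2n}\rightharpoonup u'$ and $u_{2n+1}\rightharpoonup u''$. Choose $n_k\equiv k\pmod2$ inductively, so large that

- $|e_{n_k}|_K\le2^{-k}\delta_k$;
- $|\langle a,e_{n_k}\rangle|<1/N_k$ for $a\in\{u',u'',u_{n_1},\dots,u_{n_{k-1}}\}$;
- $|\langle u_{n_k},e_{n_l}\rangle|<1/N_l$ for $l<k$.

From now on write $k$ for $n_k$. Let $E_k$ be the closed span of $\{e_l:l\ge k\}$. Since $p/(1+\|p\|)\in K\cap B$ for $p\in K$, we have
$$\|P_{E_k}p\|\le\delta_k(1+\|p\|)\quad(p\in K),\qquad \|P_{E_1}u_l-\theta_le_l\|\le1/N. \tag{2.7}$$

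*Step 2: a test for approximate projections.* Each set $C$ of the chain constructed below is the closure of a convex set that contains $K$ and consists of points
$$c=p+g+h,\qquad p\in K,\quad g\in E_1^\perp\cap MB,\quad h\in E_1 .$$
By (2.7), $\|p\|\le\|c\|+M+\delta_1(1+\|p\|)$. Thus $p$ and $h$ are $O(1+\|c\|)$. Suppose that $x=O(1)$, $x'\in C$, and
$$\langle x-x',c-x'\rangle\le O(\delta_k)(1+\|p\|+\|h\|) \tag{2.8}$$
for all these points $c$. Let $c\to P_Cx$, noting that $\|P_Cx\|\le\|x\|$, and add the inequality $\langle P_Cx-x,P_Cx-x'\rangle\le0$. This gives $\|P_Cx-x'\|^2=O(\delta_k)$, that is, $P_Cx=x'+O(N_k^{-2})$.

In particular, let $C=\overline{K+\Gamma}$, where $\Gamma\subset E_k$ is closed and convex and contains $0$. For $v\in K$ and $a\in E_k$ of size $O(1)$,
$$P_C(v+a)=v+P_\Gamma a+O(N_k^{-2}). \tag{2.9}$$
Indeed, the left side of (2.8) is then at most $\langle a-P_\Gamma a,p-v\rangle$, and (2.7) applies.

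We follow the points $u_l$, $l\ge2$, through the chain. Projections are nonexpansive, so after each one we may replace a point by its approximation and add the errors.

*Step 3: the first two sets.* Put $g_l=(I-P_{E_1})(u_l-v_l)$ and $d_l=\|g_l\|\le M$. By (2.7),
$$u_l=v_l+g_l+\theta_le_l+O(1/N).$$
Hence (2.5) gives $d_l\ge2\rho$ if $N$ is large. Also, $\langle u_l-v_l,p-v_l\rangle\le0$ for $p\in K$, so
$$\langle g_l,p-v_l\rangle\le O(\delta_1)(1+\|p\|). \tag{2.10}$$

Let $C_1$ be the closure of
$$\{p+g+h:\ p\in K,\ g\in E_1^\perp,\ h\in E_1,\ \|g\|\le\min(M,\langle h,e_1\rangle)\}.$$
Take $x=v_l+g_l+\theta_le_l$ and $x'=v_l+\frac12g_l+\frac12d_le_1+\theta_le_l\in C_1$. Then
$$2\langle x-x',c-x'\rangle=\langle g_l-d_le_1,p-v_l\rangle+\big(\langle g_l,g\rangle-d_l\langle h,e_1\rangle\big).$$
The last bracket is nonpositive, so (2.8) holds with $k=1$.

Next, define
$$D_k=\overline{K+[0,\rho]e_k+E_{k+1}},\qquad k\ge1,$$
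and let $C_2=D_1\subset C_1$. Put $x''=v_l+\rho e_1+\theta_le_l\in D_1$. Then $x'-x''=\frac12g_l+(\frac12d_l-\rho)e_1$, and $\frac12d_l-\rho\ge0$. By (2.7) and (2.10), the pair $(x',x'')$ satisfies (2.8) for $D_1$. Consequently,
$$P_{C_2}P_{C_1}u_l=v_l+\rho e_1+\theta_le_l+O(1/N). \tag{2.11}$$

*Step 4: from $D_k$ to $D_{k+1}$.* We insert $N_k+2$ decreasing subsets of $D_k$, the last being $D_{k+1}$. We claim that the product $Q_k$ of their projections satisfies
$$Q_k(v_l+\rho e_k+\theta_le_l)=\begin{cases}v_l+\rho e_{k+1}+\theta_le_l+O(1/N_k),&l>k+1,\\ w_l+\rho e_l+O(1/N_k),&l=k+1.\end{cases} \tag{2.12}$$

The first $N_k$ sets are $\overline{K+\Sigma_i+E_{k+2}}$, $1\le i\le N_k$, where
$$\Sigma_i=\Big\{r(\cos\phi\,e_k+\sin\phi\,e_{k+1}):\ r\ge0,\ \frac{i\pi}{2N_k}\le\phi\le\frac\pi2,\ r\cos\phi\le\rho\Big\}.$$
Project a point $ae_k+be_{k+1}$, with $0\le a\le\rho$ and $b\ge0$, successively onto the $\Sigma_i$. Each projection turns it toward $e_{k+1}$ through an angle between $0$ and $\pi/(2N_k)$, and multiplies its norm by the cosine of that angle. The constraint $r\cos\phi\le\rho$ has no effect, because the first coordinate never increases. The point ends on $\mathbb R_+e_{k+1}$, and its norm is multiplied by a factor between $\cos^{N_k}(\pi/(2N_k))\ge1-2/N_k$ and $1$.

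By (2.9), these $N_k$ projections already give the first line of (2.12). The point $v_l+\rho e_{k+1}+\theta_le_l$ lies in $D_{k+1}$, so the remaining two projections fix it.

For $l=k+1$, the same $N_k$ projections give $v_l+\mu e_l+O(1/N_k)$, where $\mu=\sqrt{\rho^2+\theta_l^2}\ge\rho+2\gamma$. The next set is the closure of
$$\{p+se_l+h':\ p\in K,\ s\ge0,\ h'\in E_{l+1},\ \gamma(s-\mu+\gamma)\le\langle w_l-v_l,p-w_l\rangle\}.$$
It is contained in its predecessor. It contains $D_l$, because for $s\le\rho$ and $p\in K$, (2.5) gives
$$\gamma(s-\mu+\gamma)\le-\gamma^2\le\langle w_l-v_l,p-w_l\rangle.$$
It also contains $x'=w_l+(\mu-\gamma)e_l$. For $x=v_l+\mu e_l$ and $c=p+se_l+h'$ as above,
$$\begin{aligned}\langle x-x',c-x'\rangle={}&\langle v_l-w_l,p-w_l\rangle+\gamma(s-\mu+\gamma)\\&+\langle v_l-w_l,(s-\mu+\gamma)e_l+h'\rangle+\gamma\langle e_l,p-w_l\rangle.\end{aligned}$$
The first line on the right is nonpositive, and (2.7) bounds the second line as required in (2.8). Thus $x$ is projected to $x'+O(N_k^{-2})$. Finally, (2.9) gives $P_{D_l}x'=w_l+\rho e_l+O(N_k^{-2})$. This proves (2.12).

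*Step 5: conclusion.* Let $x\in\bigcap_kD_k$. Choose $p_k\in K$ and $h_k\in E_k$ with $p_k+h_k\to x$. The $p_k$ are bounded by Step 2, and
$$x-p_k=(I-P_{E_k})(x-p_k-h_k)+P_{E_k}x-P_{E_k}p_k\to0 .$$
So the intersection of the chain is $K$. By (2.11) and (2.12), the product of all projections up to that onto $D_l$ sends $u_l$ to $w_l+\rho e_l+O(1/N)$. Apply Lemma 2.5 with $\delta=1/N$ and take $N$ large. This completes the proof. ∎

## 3. Main Results

We begin with the strong ergodic theorem. Its proof uses Dini's theorem in the way familiar from monotone sequences in ordered Banach spaces.

**Theorem 3.1.** *Let $\operatorname{codim}K<\infty$, $S\in\mathcal S(K)$ and $y\in H$. Then $A_ty\to Ry$ strongly. If $T(t)y$ converges weakly, it also converges strongly.*

*Proof.* After a translation, $0\in K$. For $p\in K$, the quantity
$$g_t(p)=\|T(t)y\|^2-2\langle T(t)y,p\rangle=\|T(t)y-p\|^2-\|p\|^2$$
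is nonincreasing in $t$. Its limit equals the limit of its time averages, namely $\ell-2\langle Ry,p\rangle$, where $\ell=\lim\|T(t)y\|^2$. The functions $g_t$ and their limit are weakly continuous on the weakly compact set $K\cap B$. By Dini's theorem, the convergence is uniform there. Hence $|T(t)y-Ry|_K\to0$, and averaging gives $|A_ty-Ry|_K\to0$. A weak limit of $T(t)y$ must equal $Ry$, so both assertions follow from Lemmas 2.1(i) and 2.4(i). ∎

Next we treat an implicit scheme. For $\alpha=1$, it is the implicit scheme of [3] with the step size held fixed.

**Theorem 3.2.** *Let $0<\lambda<\eta/\kappa^2$ and $0<\alpha\le1$. For $S\in\mathcal S(K)$ and $t>0$, define $x(t)$ and $y(t)$ by*
$$y(t)=x(t)-\lambda Fx(t),\qquad x(t)=(1-\alpha)y(t)+\alpha A_ty(t). \tag{3.1}$$
*As $t\to\infty$, the following hold.*

(a) *Both nets converge strongly for every $S\in\mathcal S(K)$ if and only if $Fx^*=0$ or $\operatorname{codim}K<\infty$.*

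(b) *If $K$ is not affine, the same condition is necessary and sufficient for both nets to converge weakly for every $S\in\mathcal S(K)$.*

(c) *If $K$ is affine and $F$ is weakly sequentially continuous, both nets converge weakly for every $S\in\mathcal S(K)$.*

*The counterexamples in* (a) *and* (b) *can be taken to be smooth gradient semigroups.*

*Proof.* Put $\tau=\sqrt{1-\eta\lambda}$. The nets are well defined by (2.1).

*Step 1: a reformulation.* For $z\in H$, let $\psi(z)$ be the unique solution of $x=(1-\alpha)(I-\lambda F)x+\alpha z$, and put $f=(I-\lambda F)\psi$. Then
$$z-f(z)=\frac\lambda\alpha F\psi(z). \tag{3.2}$$
Let $\Delta x,\Delta y,\Delta z$ be the increments of $\psi(z),f(z),z$ between two points. We have $\Delta x=(1-\alpha)\Delta y+\alpha\Delta z$ and $\|\Delta y\|\le\tau\|\Delta x\|$. Hence $\|\Delta x\|\le\|\Delta z\|\le(2/\alpha)\|\Delta x\|$, and $f$ is a $\tau$-contraction. By (3.2),
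$$\langle\Delta z-\Delta y,\Delta y\rangle\ge\frac\lambda\alpha(\eta-\lambda\kappa^2)\|\Delta x\|^2\ge c\|\Delta z\|^2, \tag{3.3}$$
where $c=\alpha\lambda(\eta-\lambda\kappa^2)/4>0$.

The point $z(t)=A_ty(t)$ is the fixed point of $A_tf$, and $x(t)=\psi(z(t))$, $y(t)=f(z(t))$. If both nets converge, weakly or strongly, then (3.1) shows that $z(t)$ converges in the same sense.

*Step 2: sufficiency.* If $Fx^*=0$, both nets are constantly $x^*$. In general, let $\bar z$ be the fixed point of $Rf$. By (2.2),
$$\|z(t)-\bar z\|\le\frac{\|A_tf(\bar z)-Rf(\bar z)\|}{1-\tau}. \tag{3.4}$$
If $\operatorname{codim}K<\infty$, this tends to zero by Theorem 3.1.

For (c), note that $p\mapsto\|T(s)y-p\|^2-\|y-p\|^2$ is affine and nonpositive on the affine set $K$, hence constant there. Thus $P_KT(s)=P_K$ and $P_KA_t=P_K$. The net $x(t)$ is bounded, since $\|x(t)-x^*\|\le\lambda\|Fx^*\|/(1-\tau)$ by (2.2).

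Suppose that $x(s_k)\rightharpoonup x$ with $s_k\to\infty$. Then $y(s_k)\rightharpoonup y=x-\lambda Fx$ and $z(s_k)\rightharpoonup z$, where $x=(1-\alpha)y+\alpha z$. Lemma 2.1(iii) gives $z\in K$. As $P_K$ is affine and continuous, $z=P_Kz=P_Ky$. So $x$ is the unique fixed point of $((1-\alpha)I+\alpha P_K)(I-\lambda F)$. This proves (c).

*Step 3: prescribed approximate solutions.* From now on, $Fx^*\ne0$ and $\operatorname{codim}K=\infty$. Translate so that $0\in K$, and take $\{e_n\}$ from Lemma 2.4(ii).

Let $z^\circ$ be the fixed point of $P_Kf$, and put $y^\circ=f(z^\circ)$. If $y^\circ\in K$, then $y^\circ=z^\circ=\psi(z^\circ)$, and (3.2) shows that $F$ vanishes at this point of $K$. That point would be $x^*$, which is excluded. We may therefore choose $\rho>0$ so small that
$$2r+4\rho\le d(y^\circ,K),\qquad\text{where } r=\frac{2\rho}{1-\tau}. \tag{3.5}$$

For $\omega\in B$ and $0\le\sigma\le\rho$, let $z_n^\sigma$ be the unique solution of
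$$z=P_K\big(P_Kf(z)+\sigma\omega\big)+\rho e_n . \tag{3.6}$$
Put $u_n^\sigma=f(z_n^\sigma)$, $v_n^\sigma=P_Ku_n^\sigma$ and $w_n^\sigma=z_n^\sigma-\rho e_n\in K$. By (2.2),
$$\|z_n^\sigma-z^\circ\|\le r,\qquad \|z_n^\sigma-z_n^0\|\le\frac\sigma{1-\tau}. \tag{3.7}$$
The outer projection in (3.6) gives
$$\langle w_n^\sigma-v_n^\sigma,w_n^\sigma-p\rangle\le\sigma\langle\omega,w_n^\sigma-p\rangle,\qquad\forall p\in K. \tag{3.8}$$

We now choose $\omega$; note that $z_n^0$ does not depend on it. If $K$ is affine, take $\omega=0$. Otherwise, pass to a subsequence so that $w_n^0\rightharpoonup w\in K$, and choose $\omega\in B$ and $p_0\in K$ with
$$\inf_{p\in K}\langle\omega,p\rangle>-\infty,\qquad\langle\omega,p_0-w\rangle>0. \tag{3.9}$$
Such a choice exists. If it did not, every continuous linear functional bounded below on $K$ would attain its maximum over $K$ at $w$. The same would then hold for its negative, so the functional would be constant on $K$. Since $K$ is an intersection of closed half-spaces, it would be affine.

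Next we bound $\langle u_n^0,e_n\rangle$ from below. Put $\Delta z=z_n^0-z^\circ$, $\Delta y=u_n^0-y^\circ$ and $\Delta v=P_Ku_n^0-P_Ky^\circ$. Then $\rho e_n=\Delta z-\Delta v$ and $\|\Delta v\|\le\|\Delta y\|\le\|\Delta z\|$, so $\|\Delta z\|\ge\rho/2$. By (3.3),
$$\rho\langle e_n,\Delta y\rangle=\langle\Delta z-\Delta y,\Delta y\rangle+\langle\Delta y-\Delta v,\Delta y\rangle\ge c\rho^2/4. \tag{3.10}$$

Define $\gamma>0$ by $\rho+2\gamma=\sqrt{\rho^2+(c\rho/8)^2}$. Fix $\sigma\in(0,\rho]$ so small that $\sigma/(1-\tau)\le c\rho/16$ and that the right side of (3.8) is at most $\gamma^2$ for all $n$ and all $p\in K$. This is possible by (3.7), since $\langle\omega,\cdot\rangle$ is bounded below on $K$.

Let $(z_n,u_n,w_n)$ be the triple with superscript $0$ for even $n$ and with superscript $\sigma$ for odd $n$. Since $\langle y^\circ,e_n\rangle\to0$, it follows from (3.5), (3.7) and (3.10) that, for large $n$,
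$$c\rho/8\le\langle u_n,e_n\rangle\le d(u_n,K)-3\rho .$$
Thus (2.5) holds once an even number of initial terms is discarded. For any $\varepsilon>0$, Lemma 2.6 provides a smooth gradient semigroup in $\mathcal S(K)$ with $\|A_{s_k}f(z_{n_k})-z_{n_k}\|\le(1-\tau)\varepsilon$. By (2.2),
$$\|z(s_k)-z_{n_k}\|\le\varepsilon,\qquad k\ge2. \tag{3.11}$$

*Step 4: necessity.* Since $\{w_n\}$ is bounded in $K$, we have $\langle w_n,e_n\rangle\to0$, and so $\langle z_n,e_n\rangle\to\rho$. For $\varepsilon<\rho$, (3.11) gives $\liminf\langle z(s_k),e_{n_k}\rangle>0$. Hence $z(t)$ does not converge strongly, which proves (a).

Suppose that $K$ is not affine, and put $h_n=z_n^\sigma-z_n^0=w_n^\sigma-w_n^0$. Since $w_n^0=v_n^0$, we have $\|v_n^\sigma-w_n^0\|\le\tau\|h_n\|$. Taking $p=w_n^0$ and $p=p_0$ in (3.8) gives
$$\sigma\langle\omega,h_n\rangle\ge(1-\tau)\|h_n\|^2,\qquad \sigma\langle\omega,p_0-w_n^\sigma\rangle\le2\|h_n\|\,\|p_0-w_n^\sigma\|.$$
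If $h_n\to0$ along a subsequence, then $w_n^\sigma\rightharpoonup w$ along it, and the second inequality contradicts (3.9). The first inequality therefore yields $\ell=\liminf\langle\omega,h_n\rangle>0$.

Choose $\varepsilon<\ell/2$. Since $z_n^0\rightharpoonup w$, (3.11) gives
$$\limsup_{k\text{ even}}\langle\omega,z(s_k)-w\rangle\le\varepsilon<\ell-\varepsilon\le\liminf_{k\text{ odd}}\langle\omega,z(s_k)-w\rangle .$$
So $z(t)$ has no weak limit. This completes the proof. ∎

We turn to the explicit algorithm.

**Theorem 3.3.** *Assume* (C1)–(C3), *let $x_0\in H$, and let $\{x_n\}$ and $\{y_n\}$ be generated by* (1.3).

(a) *Both sequences converge strongly for every $S\in\mathcal S(K)$ if and only if one of the following holds:*

- (A) *$\lambda_n\to0$ or $Fx^*=0$;*
- (B) *$\operatorname{codim}K<\infty$, and $\{\lambda_n\}$ and $\{\alpha_n\}$ converge.*

(b) *If $K$ is not affine, both sequences converge weakly for every $S\in\mathcal S(K)$ if and only if* (A) *or* (B) *holds.*

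(c) *If $K$ is affine and $F$ is weakly sequentially continuous, both sequences converge weakly for every $S\in\mathcal S(K)$ if and only if* (A) *holds or both $\{\lambda_n\}$ and $\{\alpha_n\}$ converge.*

*All counterexamples can be taken to be smooth gradient semigroups.*

*Proof.* By (2.1), for large $n$,
$$\|x_{n+1}-x^*\|\le\|y_n-x^*\|\le(1-\eta\lambda_n/2)\|x_n-x^*\|+\lambda_n\|Fx^*\|. \tag{3.12}$$
Hence both sequences are bounded. If $Fx^*=0$, they converge to $x^*$ by (3.12) and Lemma 2.3. If $\lambda_n\to0$, they converge to $x^*$ by Lemma 2.2. From now on, suppose that (A) fails.

*Step 1: the parameters must converge.* Consider $T(s)=P_K+e^{-s}(I-P_K)$, the gradient flow of $\frac12d(\cdot,K)^2$. It satisfies $\|A_ty-P_Ky\|\le d(y,K)/t$. Suppose that $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ for this semigroup.

We claim that $x\ne y$. Otherwise,
$$A_{t_n}y_n=y_n+(x_{n+1}-y_n)/\alpha_n\rightharpoonup x,$$
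so $x\in K$. Then (2.1) gives, for large $n$,
$$\|x_{n+1}-x\|^2\le\|y_n-x\|^2\le(1-\eta\lambda_n)\|x_n-x\|^2-2\lambda_n\langle Fx,y_n-x\rangle-\lambda_n^2\|Fx\|^2 .$$
Lemma 2.3 yields $x_n\to x$, and the same inequality then yields $\lambda_nFx\to0$. Since $\lambda_n\not\to0$, we get $Fx=0$. Hence $x=x^*$ and (A) holds, a contradiction.

Now $\lambda_nFx_n\rightharpoonup x-y\ne0$, so $\liminf\lambda_n>0$. For large $n$, the pairs $(\lambda_n,\alpha_n)$ lie in a compact set $\Lambda\subset(0,\eta/\kappa^2)\times[0,1]$. The mappings
$$\Psi_{\lambda,\alpha}=((1-\alpha)I+\alpha P_K)(I-\lambda F),\qquad(\lambda,\alpha)\in\Lambda,$$
have a common contraction constant $q<1$, and $x_{n+1}-\Psi_{\lambda_n,\alpha_n}x_n\to0$. The images of $x^*$ under all $m$-fold products of these mappings form a compact set $X_m$, and
$$\limsup_n d(x_n,X_m)\le q^m\sup_n\|x_n-x^*\|.$$
Thus $\{x_n\}$ is totally bounded, and $x_n\to x$.

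It follows that $\lambda_nFx\rightharpoonup x-y\ne0$. So $\{\lambda_n\}$ converges and $y_n\to y$. Finally, (1.3) gives $\alpha_n(P_Ky-y)\to x-y\ne0$, so $\{\alpha_n\}$ converges.

*Step 2: reduction to the implicit scheme.* By Step 1, it remains to treat the case $\lambda_n\to\lambda\in(0,\eta/\kappa^2)$ and $\alpha_n\to\alpha\in(0,1)$. Let $S\in\mathcal S(K)$ be arbitrary, and let $x(t),y(t)$ be the bounded nets (3.1). For $0<s\le t$ and $u\in H$ we have $\|A_tu-A_su\|\le2(1-s/t)d(u,K)$. By (2.2), there is a constant $M$ such that
$$\|x(t)-x(s)\|\le M(1-s/t). \tag{3.13}$$
Comparing (1.3) with (3.1), and using (C2), we obtain
$$\|x_{n+1}-x(t_{n+1})\|\le\sqrt{1-\eta\lambda}\,\|x_n-x(t_n)\|+o(1).$$
Hence $x_n-x(t_n)\to0$ and $y_n-y(t_n)\to0$.

Let $n(t)$ be the first index with $t_n\ge t$. By (C2), $t_{n(t)}/t\to1$, so (3.13) gives $x(t)-x_{n(t)}\to0$ and $y(t)-y_{n(t)}\to0$. The sequences therefore converge, weakly or strongly, exactly when the nets do. All assertions now follow from Theorem 3.2. This completes the proof. ∎

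By Lemma 2.2 and the first paragraph of this proof, (A) is equivalent to the condition $\lambda_nFx_n\to0$ of [3]. The construction also shows that the hypothesis on $K$ in Theorem 3.1 cannot be weakened.

**Corollary 3.4.** *For a nonempty closed convex set $K\subset H$, the following are equivalent.*

(a) $\operatorname{codim}K<\infty$.

(b) *The means of every $S\in\mathcal S(K)$ converge strongly at every point.*

(c) *All trajectories of every smooth gradient semigroup in $\mathcal S(K)$ converge strongly.*

(d) *The Cesàro means of every nonexpansive $U:H\to H$ with fixed point set $K$ converge strongly at every point.*

(e) *Assertion* (d) *holds for every firmly nonexpansive $U$ with fixed point set $K$.*

*Proof.* Theorem 3.1 and Lemma 2.1(ii) show that (a) implies (b) and (c). The proof of Theorem 3.1, with sums in place of integrals and the weak convergence of Cesàro means [4], gives (d) and hence (e).

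Suppose that $\operatorname{codim}K=\infty$. Choose $u\notin K$, and take $F=I-u$, $\lambda=\frac12$ and $\alpha=1$ in Theorem 3.2. We obtain a smooth gradient semigroup for which $z(t)$ does not converge strongly. By (3.4), its means do not converge strongly at $f(\bar z)$. Thus (b) and (c) fail.

The semigroup entered (3.11) only through (2.3), which also holds for the Cesàro means of $U=I-\nabla\varphi$. The same argument with these means in place of $A_t$ shows that (e) and (d) fail. ∎

**Example 3.5.** Let $H=L^2(0,1)$. Assume (C1)–(C3), $Fx^*\ne0$, $\lambda_n\to\lambda>0$ and $\alpha_n\to\alpha$.

The one-obstacle set $K=\{x\ge0\}$ has empty interior, but $K-K=H$. So (1.3) converges strongly for every $S\in\mathcal S(K)$.

The two-obstacle set $K=\{0\le x\le1\}$ has the dense affine hull $L^\infty(0,1)$. Normalized indicators $e_n$ of disjoint intervals satisfy $|e_n|_K\to0$, so $\operatorname{codim}K=\infty$ by Lemma 2.4(i). For some smooth gradient semigroup in $\mathcal S(K)$, at least one of the sequences in (1.3) therefore has no weak limit. In particular, the span in (1.4) cannot be replaced by its closure.

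**Remark 3.6.** We do not classify weak convergence when $K$ is affine of infinite codimension and $F$ is not weakly sequentially continuous. This is the only case that Theorem 3.3 leaves open; its criterion for strong convergence has no such restriction.
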